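# Matching Test Error Bounds for Parameter Transfer from Large Source Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan et al. (2025) found a phase transition in the test error of a two-layer ReLU convolutional network that inherits some of its filters from a pretrained model. Their theorem requires weak signals and a dimension larger than the square of both sample sizes. We prove upper and lower bounds on the test error whose exponents match up to constants, under much weaker requirements. The source sample may be far larger than the dimension, the signals may be strong, and both training times enter the exponent explicitly. For a fixed training loss, the dimension need only be nearly linear in the target sample size. The bounds give a necessary and sufficient condition for negative transfer at the level of exponents. They also show that the benefit of source data saturates, and that long fine-tuning erases it. Finally, we prove that inheriting all filters is a singular case, in which the test error can be exponentially small although the earlier theorem predicts a constant error.

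## 1 Introduction

Pretraining is most useful when source data are plentiful and target data are scarce. A theory of parameter transfer should therefore allow a very large source sample, and it should say how the result depends on the length of each training stage.

The closest earlier result is the main theorem of Yuan et al. (2025). In their model, Task $k\in\{1,2\}$ has $N_k$ samples in dimension $d$, signal $u+v_k$ and noise level $\sigma_k$. A fraction $\alpha$ of the filters trained on Task 1 initializes the network for Task 2. Put
$$
\mathcal E_{\rm Y}=\frac{\alpha^2N_1^2\|u\|^4/\sigma_1^4+N_2^2\|u+v_2\|^4/\sigma_2^4}{d\,(\alpha^2\sigma_2^2N_1/\sigma_1^2+N_2)} .
$$
Their theorem states that the test error is at most $e^{-c\mathcal E_{\rm Y}}$ if $\mathcal E_{\rm Y}$ is large, and at least $0.1$ if $\mathcal E_{\rm Y}$ is small. It assumes $d=\widetilde\Omega(\max\{n^2,\ n\|u+v_k\|^2/\sigma_k^2\})$, where $n=\max\{N_1,N_2\}$. In particular, pretraining may use at most $\sqrt d$ samples.

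We ask two questions: (i) what is the test error without these restrictions, and (ii) exactly when does transfer make it worse? Our contributions are the following.

- **Matching bounds in a larger regime.** We give an explicit $\mathcal E$ for which the test error lies between $0.2e^{-C\mathcal E}$ and $2e^{-c\mathcal E}$. The result allows $N_1\gg d$. For a fixed training loss and polynomially many steps, it needs only $d=\widetilde\Omega(N_2)$. If $d=\widetilde\Omega(N_2^2)$ and $\alpha$ is bounded away from one, it holds for arbitrarily long fine-tuning.
- **A characterization of positive and negative transfer.** The lower bound on the error lets us compare actual errors with and without transfer. The exponent also contains two effects that $\mathcal E_{\rm Y}$ misses. The source-specific signal acts as noise on the target task, and fine-tuning dilutes the inherited signal.
- **A separation between partial and full transfer.** We give an instance with error at least $0.24$ when $\alpha$ is bounded away from one, and error at most $e^{-N_2^3}$ when $\alpha=1$. Thus the lower bound of Yuan et al. does not hold at $\alpha=1$ as stated.

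## 2 Related Work

**Transfer Learning Theory:** Our model and algorithm are those of Yuan et al. (2025). Tahir et al. (2024) identify regions of positive and negative transfer in high-dimensional regression. Boursier and Flammarion (2026) show that two-timescale fine-tuning of a ReLU network learns a new teacher feature, starting from an idealized pretrained network. Ding et al. (2026) analyze data replay in continual learning through feature learning. The last three works use different data models or algorithms.

**Feature Learning and Benign Overfitting:** We use the signal-noise decomposition of Cao et al. (2022). Kou et al. (2023) established the single-task phase transition for ReLU CNNs when $d=\widetilde\Omega(n^2)$. They allow label noise, which we do not. From them we take the idea of showing that active filters stay active, and the use of Gaussian concentration for the test error. Comparing loss derivatives across samples goes back to Chatterji and Long (2021), and the logarithmic time scale appears in Meng et al. (2024). Our training loss bound is a perceptron-type argument in the style of Ji and Telgarsky (2020). Karhadkar et al. (2024) reach $d=\Omega(n)$ for a single task with leaky ReLU and the hinge loss, where a neuron's gradient cannot switch off.

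## 3 Problem Setting

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\phi(z)=\max\{z,0\}$, and $\Phi$ for the standard normal distribution function. As in Kou et al. (2023), $\phi'(0)=1$. Fix $K\ge1$. The positive constants $c,C,C_1,C_2,\dots$, and those in $\lesssim$ and $\asymp$, depend only on $K$. They do not depend on the large constant $C_0=C_0(K)$, which is chosen last.

Let $u,v_1,v_2\in\mathbb R^d$ with $u\perp v_1$ and $u\perp v_2$. Put $\mu_k=u+v_k\ne0$, and let $\Pi_k$ be the orthogonal projection onto $\mathrm{span}(u,v_k)^\perp$. We assume $\lambda:=\langle\mu_1,\mu_2\rangle\ge0$. If $v_1\perp v_2$, then $\lambda=\|u\|^2$ and $\Pi_2\mu_1=v_1$.

**Definition 3.1 (Data in Task $k$).** Draw a uniform label $y\in\{\pm1\}$ and an independent $\xi\sim\mathcal N(0,\sigma_k^2\Pi_k)$. The input $x=(x^{(1)},x^{(2)})$ consists of the patches $y\mu_k$ and $\xi$ in random order.

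The network is
$$
f(W;x)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\big[\phi(\langle w_{j,r},x^{(1)}\rangle)+\phi(\langle w_{j,r},x^{(2)}\rangle)\big].
$$
The loss $\mathcal L_k(W)$ is the average of $\ell(yf(W;x))$ over $N_k$ independent samples from Task $k$, where $\ell(z)=\log(1+e^{-z})$.

**Algorithm (Parameter transfer).** Let $\alpha\in[0,1]$, with $\alpha m$ an integer.

- *Stage 1.* Draw all filters independently from $\mathcal N(0,\sigma_0^2I)$. Run $T_1$ steps of gradient descent on $\mathcal L_1$ with step size $\eta$.
- *Stage 2.* Keep the filters with $r\le\alpha m$ and redraw the others. Run $T_2$ steps on $\mathcal L_2$ with step size $\eta$, producing $W(0),\dots,W(T_2)$.

Standard training is the case $\alpha=0$. The test error is $\mathrm{Err}=\mathbb P(yf(W(T_2);x)<0)$ for a new sample from Task 2.

## 4 Main Results

Let $\delta\in(0,1/2)$ and $\iota=\log(m(N_1+N_2)/\delta)$. Define
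$$
\nu_k=\frac{\sigma_k^2d}{N_k},\qquad \kappa_k=\nu_k+\|\mu_k\|^2,\qquad \tau_k=\frac{\eta\kappa_kT_k}{m},\qquad A_k=\frac{\log(1+\tau_k)}{\kappa_k}.
$$
Thus $\tau_k$ is the rescaled length of stage $k$. We call stage $k$

- *high-dimensional* if $d\ge C_0N_k\min\{N_k\iota,\ \tau_k^4\log^2(eT_k)\}$;
- *signal-dominated* if $\|\mu_k\|^2\ge C_0\sigma_k^2(1+d/N_k)$.

The second property becomes easier to satisfy as $N_k$ grows.

**Condition 4.1.** The following hold for $k=1,2$.

1. $m,N_k\ge C_0\iota$, $\ \tau_k\ge1$, and $\|\mu_k\|^2\le\sigma_k^2d/(C_0\iota)$.
2. Stage 2 is high-dimensional. Stage 1 is either high-dimensional, or signal-dominated with $\alpha m\ge C_0/\delta$.
3. The step size and initialization satisfy
$$\eta\le\frac{m\nu_k}{C_0\kappa_k^2},\qquad \sigma_0\le\frac{\sigma_k}{C_0\kappa_k\sqrt{N_k}}\min\Big\{1,\sqrt{\frac d{N_k\iota}}\Big\}.$$
4. $\alpha A_1(\lambda+\sigma_2\sqrt{\kappa_1\iota})\le K$.
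5. Either $\alpha\le1-1/K$ or $\tau_2\le K$.

Item 1 allows $\|\mu_k\|^2$ to be about $N_k$ times larger than in Yuan et al. (2025). In their regime $\kappa_k\le2\nu_k$. Item 3 then reads $\eta\lesssim mN_k/(\sigma_k^2d)$ and $\sigma_0\lesssim\sqrt{N_k}/(\sigma_kd)$, which follows from their condition applied to each task. Item 4 keeps the outputs bounded at the start of fine-tuning, and their proof uses a stronger bound of this kind. Theorem 4.5 shows that item 5 cannot be dropped.

Our exponent is
$$
\mathcal E=\frac{\big(\alpha A_1\lambda+A_2\|\mu_2\|^2\big)^2}{\sigma_2^2\big[\alpha^2A_1^2(\nu_1+\|\Pi_2\mu_1\|^2)+A_2^2\nu_2\big]} .
$$

**Theorem 4.2 (With parameter transfer).** Fix $T_1$. With probability at least $1-\delta$, the following hold simultaneously for all $T_2$ for which Condition 4.1 holds.

1. The training loss satisfies $\frac1{T_2}\sum_{t<T_2}\mathcal L_2(W(t))\le C_1\log^2(1+\tau_2)/\tau_2$.
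2. $\mathrm{Err}\le2\exp(-C_2\mathcal E)$.
3. If stage 1 is high-dimensional, or if $\|\Pi_2\mu_1\|^2\ge\nu_1$, then
$$\mathrm{Err}\ge\tfrac12\Phi(-C_3\sqrt{\mathcal E}-0.01)\ge0.2\exp(-C_4\mathcal E).$$
In particular, $\mathrm{Err}\ge0.24$ when $\mathcal E\le c$.

If $v_1\perp v_2$, $\|\mu_k\|^2\le\nu_k$ and $\log(1+\tau_1)\asymp\log(1+\tau_2)$, then $\mathcal E\asymp\mathcal E_{\rm Y}$. The earlier threshold is therefore a special case.

To reach training loss $\varepsilon$, it suffices to take $\tau_2=\widetilde O(1/\varepsilon)$. The requirement on the target sample is then $d=\widetilde\Omega(N_2\min\{N_2,\varepsilon^{-4}\})$, where the hidden factors include $\log T_2$.

For the source sample, suppose that $\alpha m\ge C_0/\delta$ and
$$\|\Pi_2\mu_1\|^2\ge2C_0^2\sigma_1^2\tau_1^4\log^2(eT_1).$$
For bounded $\tau_1$ this is a logarithmic requirement on the signal-to-noise ratio. If stage 1 is not high-dimensional, then $d/N_1<C_0\tau_1^4\log^2(eT_1)$. It is then signal-dominated, and $\|\Pi_2\mu_1\|^2\ge\nu_1$. So item 2 and the hypothesis of part 3 place **no restriction on the ratio $N_1/d$**.

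**Corollary 4.3 (Without parameter transfer).** Let $\alpha=0$, and assume items 1 and 3 of Condition 4.1 for $k=2$. If stage 2 is high-dimensional, the three bounds of Theorem 4.2 hold with exponent
$$\mathcal E_0=N_2\|\mu_2\|^4/(\sigma_2^4d).$$
If stage 2 is signal-dominated, parts 1 and 2 hold with this exponent, even when $N_2\gg d$.

To compare the two algorithms, define the quality $\mathcal E_1$ and the relative weight $\chi$ of the inherited filters:
$$
\mathcal E_1=\frac{\lambda^2}{\sigma_2^2(\nu_1+\|\Pi_2\mu_1\|^2)},\qquad \chi=\frac{\alpha A_1\sqrt{\nu_1+\|\Pi_2\mu_1\|^2}}{A_2\sqrt{\nu_2}} .
$$
Let $\mathrm{Err}_0$ be the test error without transfer.

**Proposition 4.4.** Suppose the two-sided bounds of Theorem 4.2 and Corollary 4.3 hold. The limits in parts 1 and 2 refer to a sequence of problems with $K$ fixed.

1. **Positive transfer.** $\mathrm{Err}\to0$ while $\mathrm{Err}_0$ stays bounded away from zero if and only if $\mathcal E_0$ is bounded and $\min\{1,\chi^2\}\mathcal E_1\to\infty$.
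2. **Negative transfer.** Suppose $\mathrm{Err}_0\to0$. Then $\log\mathrm{Err}/\log\mathrm{Err}_0\to0$ if and only if $\chi\to\infty$ and $\mathcal E_1/\mathcal E_0\to0$.
3. **Saturation.** If $\Pi_2\mu_1\neq0$, then $\mathcal E\le\mathcal E_0+\lambda^2/(\sigma_2^2\|\Pi_2\mu_1\|^2)$, whatever the values of $N_1$, $T_1$ and $\alpha$.
4. **Forgetting.** Suppose $d\ge C_0N_2^2\iota$, $\alpha\le1-1/K$ and $\mathcal E_0\le c$. Then $\mathrm{Err}\ge0.24$ for all $T_2$ with $\tau_2\ge1$ and $A_2\ge C\alpha A_1\lambda/(\sigma_2\sqrt{\nu_2})$.

Our last result concerns the case excluded by item 5.

**Theorem 4.5 (Full transfer).** Fix $K$ and $\delta$, and let $N$ be sufficiently large. Take
$$N_2=N,\quad N_1=N^3,\quad d=N^7,\quad m=\lceil\log^2N\rceil,\quad\sigma_1=\sigma_2=1,\quad\|\mu_1\|^2=\|\mu_2\|^2=N.$$
Assume item 3 of Condition 4.1, and let $\tau_1$ and $\eta T_2/m$ lie in $[1,\exp(N^{1/4})]$. Each of the following holds with probability at least $1-\delta$.

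1. If $\alpha\le1-1/K$, then $\mathrm{Err}\ge0.24$.
2. If $\alpha=1$, then $\mathrm{Err}\le\exp(-N^3)$. This holds even if $\mu_1\perp\mu_2$.

For small $\eta$, this instance satisfies the condition of Yuan et al. (2025) and has $\mathcal E_{\rm Y}\to0$. The range of $T_2$ contains their time $N_2m/(\eta\varepsilon\sigma_2^2)$. Their main theorem would therefore give $\mathrm{Err}\ge0.1$ at $\alpha=1$.

Their proof uses the claim that every target noise patch activates $0.4m$ filters of its class. This is true for independent filters, but inherited filters are correlated. For bounded $\tau_2$, the choice made in their appendix, Theorem 4.2 confirms their threshold at $\alpha=1$.

## 5 Discussion

The exponent $\mathcal E$ is that of a weighted sum of two estimates of the target signal, with weights $\alpha A_1$ and $A_2$. The inherited fraction and the two training times enter it only through $\chi$.

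Several limitations remain.

- The exponents match only up to constants, and the training loss bound is for the average over iterates.
- We do not cover weak signals when $N_k\ll d\ll N_k^2$ and $\tau_k^4\gg d/N_k$.
- We do not cover large initial target margins. For long fine-tuning with $\alpha$ near one, we have only the example in Theorem 4.5.
- In the signal-dominated case, $\eta$ and $\sigma_0$ must decrease as $N_1$ grows.

## References

- E. Boursier and N. Flammarion (2026). Two-timescale fine-tuning provably learns new features for two-layer ReLU networks. arXiv:2609.34667.
- Y. Cao, Z. Chen, M. Belkin and Q. Gu (2022). Benign overfitting in two-layer convolutional neural networks. NeurIPS.
- N. Chatterji and P. Long (2021). Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. JMLR.
- M. Ding, J. Xu and K. Ji (2026). Provable effects of data replay in continual learning: a feature learning perspective. arXiv:2602.02767.
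- Z. Ji and M. Telgarsky (2020). Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR.
- K. Karhadkar, E. George, M. Murray, G. Montúfar and D. Needell (2024). Benign overfitting in leaky ReLU networks with moderate input dimension. arXiv:2403.06903.
- Y. Kou, Z. Chen, Y. Chen and Q. Gu (2023). Benign overfitting in two-layer ReLU convolutional neural networks. ICML.
- M. Ledoux and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.
- X. Meng, D. Zou and Y. Cao (2024). Benign overfitting in two-layer ReLU convolutional neural networks for XOR data. ICML.
- J. Tahir, S. Ganguli and G. Rotskoff (2024). Features are fate: a theory of transfer learning in high-dimensional regression. arXiv:2410.08194.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- H. Yuan, X. Meng, Q. Wang, S. Xia, N. Xu, X. Yang, J. Wang, X. Geng and Y. Rui (2025). Towards understanding feature learning in parameter transfer. arXiv:2509.22056.

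## A Proof Sketch

We show that stage $k$ adds to each filter a signal component of order $A_k\mu_k$, and a noise component whose norm is on average $O(A_k\sqrt{\nu_k})$.

In a high-dimensional stage, we bound the interference between samples in mean square, uniformly in time. A small set of samples may behave badly, but its total influence is negligible. This removes the need for $d\gtrsim N_k^2$.

In a signal-dominated stage, the noise vectors can be linearly dependent, so we do not track individual samples. The loss derivative is a monotone function of the margin. Chebyshev's sum inequality therefore bounds the growth of the noise component by an unweighted average, which a Rademacher bound controls.

The lower bound on the error uses $\phi(z)-\phi(-z)=z$. This identity reduces the problem to bounding the norm of a single vector from below.

## B Gradient Calculation

In Appendices B–D we fix one stage, drop the index $k$, write $n=N_k$, and start time at $0$. We use the notation
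$$\operatorname{avg}x_i=\frac1n\sum_ix_i,\qquad |x|_n=(\operatorname{avg}x_i^2)^{1/2},\qquad \partial x(t)=x(t+1)-x(t).$$
Put $h=\eta/m$, $L(t)=\log(1+\kappa ht)$ and $A(t)=L(t)/\kappa$. Both kinds of stage satisfy $\sigma^2\le\kappa$ and $d\ge C_0\iota$. Item 3 of Condition 4.1 gives
$$
h\kappa\le\frac{\nu}{C_0\kappa}\le1,\qquad \sigma_0\sigma\sqrt{d\iota}\le\frac{\nu}{C_0\kappa},\qquad \sigma_0\sqrt d\le\sqrt\nu A(T).\tag{1}
$$

Let $z_i(t)=y_if(W(t);x_i)$, $q_i(t)=1/(1+e^{z_i(t)})$ and $P(t)=\operatorname{avg}q_i(t)$. Define
$$
a_i(t)=h\sum_{s<t}q_i(s),\qquad \Lambda_j(t)=\frac1n\sum_{i:y_i=j}a_i(t),\qquad\Lambda=\Lambda_++\Lambda_- .
$$
Gradient descent gives
$$
w_{j,r}(t)=w_{j,r}(0)+j\gamma_{j,r}(t)\mu+\Delta_{j,r}(t),\qquad \Delta_{j,r}=\operatorname{avg}\,jy_i\rho_{j,r,i}\,\xi_i .
$$
The coefficients start at zero. With $\psi_{j,r}=\langle w_{j,r},j\mu\rangle=\psi_{j,r}(0)+\|\mu\|^2\gamma_{j,r}$, they satisfy
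$$
\partial\rho_{j,r,i}=\mathbf 1\{\langle w_{j,r},\xi_i\rangle\ge0\}\,\partial a_i,\qquad
\partial\gamma_{j,r}=\mathbf 1\{\psi_{j,r}\ge0\}\,\partial\Lambda_j+\mathbf 1\{\psi_{j,r}\le0\}\,\partial\Lambda_{-j}.\tag{2}
$$
In particular, $0\le\rho_{j,r,i}(t)\le a_i(t)\le ht$, and $\psi_{j,r}$ is nondecreasing.

The margin of a sample is $S_y+yg(\xi)$, where
$$
S_j=\frac1m\sum_r[\phi(\psi_{j,r})-\phi(-\psi_{-j,r})],\qquad g(\xi)=\frac1m\sum_{j,r}j\phi(\langle w_{j,r},\xi\rangle).
$$
Let
$$B=\max_i\frac1m\sum_{j,r}\big(|\psi_{j,r}(0)|+|\langle w_{j,r}(0),\xi_i\rangle|\big).$$
When $\psi_{j,r}$ first becomes positive, it overshoots zero by at most $h\|\mu\|^2\le1$. Hence (2) gives
$$
-B\le S_j(t)\le B+1+\|\mu\|^2\Lambda_j(t).\tag{3}
$$

Finally, let $\Xi=[\xi_1,\dots,\xi_n]$ and $H=\Xi^\top\Xi/(\sigma^2d)-I$. Then
$$
\langle w_{j,r}(t),\xi_i\rangle=\langle w_{j,r}(0),\xi_i\rangle+\nu\big(jy_i\rho_{j,r,i}+X_{j,r,i}\big),\qquad X_{j,r,i}=\sum_lH_{il}\,jy_l\rho_{j,r,l}.\tag{4}
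$$
Since $\phi$ is 1-Lipschitz,
$$
\Big|y_ig(\xi_i)-\frac\nu m\sum_r\rho_{y_i,r,i}\Big|\le B+\frac\nu m\sum_{j,r}|X_{j,r,i}|.\tag{5}
$$

## C Preliminary Lemmas

Besides the Hoeffding and Bernstein inequalities, we use the following standard facts (Ledoux and Talagrand, 1991; Vershynin, 2018).

- A $d'\times n$ standard Gaussian matrix $Z$ satisfies $\big|\|Zx\|-\sqrt{d'}\big|\le C(\sqrt n+t)$ for all unit $x$, with probability at least $1-2e^{-t^2}$.
- A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. For a convex 1-Lipschitz function of independent signs, the bound is $Ce^{-ct^2}$.
- For independent signs $y_i$ and a bounded set $\mathcal T\subset\mathbb R^n$, we have $\mathbb E\sup_{t\in\mathcal T}|\sum_iy_i\phi(t_i)|\le2\,\mathbb E\sup_{t\in\mathcal T}|\sum_iy_it_i|$.

**Lemma C.1.** For either stage, the following hold with probability at least $1-\delta/4$.

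(a) Each class has at least $n/3$ samples. For each $(j,r)$, at least $n/5$ samples have $y_i=j$ and $\langle w_{j,r}(0),\xi_i\rangle\ge0$. Also $|\operatorname{avg}y_i|\le C\sqrt{\iota/n}$, and $|\langle w_{j,r}(0),\xi_i\rangle|\le C\sigma\sqrt\iota\,\|w_{j,r}(0)\|$ for all $j,r,i$.

(b) $\|\Xi\|^2\le Cn(\nu+\sigma^2)$. If $d\ge C_0n$, then $\|H\|\le C\sqrt{n/d}\le1/2$ and $\max_{i,l}|H_{il}|\le C\sqrt{\iota/d}$.

(c) $\sup_{\|w\|\le1}|\operatorname{avg}y_i\phi(\langle w,\xi_i\rangle)|\le C\sqrt\nu$.

(d) Suppose at least $m/K$ filters of each sign are freshly drawn, and put $p=1/(3K)$. For each $i$, at least $pm$ indices $r$ have $\langle w_{y_i,r}(0),\xi_i\rangle\ge0$. For each $j$, at least $pm$ indices have $\psi_{j,r}(0)>0$. Consequently,
$$S_j(t)\ge p\|\mu\|^2\Lambda_j(t)-B.\tag{6}$$

(e) If all filters are freshly drawn, then $b:=\max_{j,r,i}\max\{|\psi_{j,r}(0)|,|\langle w_{j,r}(0),\xi_i\rangle|\}\le C\nu/(C_0\kappa)$. Hence $B\le4b\le1$.

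*Proof.* The initial filters of a stage are independent of its data. So (a), (d) and (e) follow from Hoeffding's inequality, Gaussian tails, (1) and union bounds. Inequality (6) then follows from (2). Part (b) follows from the matrix bound, with $d-2\le d'\le d$, and Bernstein's inequality.

For (c), condition on the noise. By the third fact above, the supremum has mean at most $2(\sum_i\|\xi_i\|^2)^{1/2}/n$, which is at most $C\sqrt\nu$ with the required probability. It is a convex function of $y$, with Lipschitz constant $\|\Xi\|/n\le C\sqrt{\nu(1/n+1/d)}\le C\sqrt{\nu/\iota}$. Concentration gives the claim. ∎

From now on we work on this event.

**Lemma C.2.** Let $R(t)^2=\frac1m\sum_{j,r}\|w_{j,r}(t)-w_{j,r}(0)\|^2$. For every $t$,
$$
\tfrac12R(t)^2+h\sum_{s<t}\mathcal L(W(s))\le(L(t)+B+C)\Lambda(t)+1/\kappa .
$$

*Proof.* By Lemma C.1(b) and $q_i^2\le q_i$,
$$\|\partial w_{j,r}\|^2=\|\mu\|^2(\partial\gamma_{j,r})^2+\|\partial\Delta_{j,r}\|^2\le Ch^2\kappa P.\tag{7}$$
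Expanding the square and using $\phi'(z)z=\phi(z)$, we get
$$\tfrac12\partial(R^2)\le h\operatorname{avg}q_iz_i+hP(B+Ch\kappa).$$
Convexity of $\ell$ gives $\ell(z_i)+q_iz_i\le q_iL+e^{-L}$ for any $L$. Take $L=L(t)$, sum over $s<t$, and use $hte^{-L(t)}\le1/\kappa$. ∎

**Lemma C.3.** If $a\ge c\,ht\exp(-C\kappa a-L(t)/4)$, then $a\ge\min\{c,1/(4C)\}A(t)$.

*Proof.* Either $C\kappa a\ge L(t)/4$, or $\kappa a\ge c\kappa ht/\sqrt{1+\kappa ht}\ge cL(t)$. ∎

**Lemma C.4.** For any $W$, put $M=\frac1m\sum_{j,r}\|\Pi w_{j,r}\|$ and $\beta=\frac1m\sum_{j,r}jw_{j,r}$. Assume $\Pi\beta\ne0$ for the lower bound. For every $S\ge\max\{S_+,S_-,0\}$,
$$
\frac12\Phi\Big(-\frac{2S}{\sigma\|\Pi\beta\|}\Big)\le\mathbb P(yf(W;x)<0)\le\exp\Big[-\frac12\Big(\frac{\min_jS_j}{\sigma M}-1\Big)_+^2\Big].
$$

*Proof.* Write $\xi=\sigma\Pi\zeta$ with $\zeta$ standard Gaussian. Then $g$ is $\sigma M$-Lipschitz in $\zeta$, and $|\mathbb Eg|\le\sigma M$. Gaussian concentration gives the upper bound.

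The error is at least $\frac12\mathbb P(|g(\xi)|>S)$. Since $g(\xi)-g(-\xi)=\langle\beta,\xi\rangle$ and $\xi$ is symmetric, we have $2\,\mathbb P(|g(\xi)|>S)\ge\mathbb P(|\langle\beta,\xi\rangle|>2S)$. This gives the lower bound. ∎

## D The First System

Lemmas D.1 and D.3 are stated for either stage, since we use them again in Appendix E.

### D.1 Coefficient Scale Analysis

**Lemma D.1.** Suppose the stage is high-dimensional and $B\le C$. Suppose also that Lemma C.1(d) applies or that $\tau\le K$. Then:

1. $\Lambda_j(t)\asymp A(t)$ for both $j$ and all $t\le T$.
2. $|\rho_{j,r}(T)|_n\le CA(T)$ and $\|\Delta_{j,r}(T)\|\le C\sqrt\nu A(T)$ for all $j,r$.
3. For each $(j,r)$, at least $n/6$ samples of class $j$ have $\rho_{j,r,i}(T)\ge cA(T)$.

*Proof.* We construct a set $\mathcal G\subset[n]$ and prove by induction on $t\le T$ that
$$c_*A(t)\le a_i(t)\le C_*A(t)\quad\text{for all }i\in\mathcal G.\tag{8}$$
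The constants $c_*,C_*$ will not depend on the small constant $\theta$ used below. We choose $\theta$ after them, and $C_0$ after $\theta$. Define
$$Y_{j,r,i}(t)=\max_{1\le s\le t}|X_{j,r,i}(s)|/A(s),\qquad Y_{j,r,i}(0)=0.$$

*Step 1: interference.* Suppose first that $d\ge C_0n\tau^4\log^2(eT)$. For $s\le T$ we have $hs\le2\tau A(s)$, so
$$Y_{j,r,i}(T)\le2\tau\sum_{s<T}\frac{|\partial X_{j,r,i}(s)|}{h(s+1)}.$$
Also $|\partial X_{j,r}|_n\le h\|H\|$. The triangle inequality gives
$$|Y_{j,r}(T)|_n\le2\tau\|H\|\log(eT)\le\theta^2/\tau.$$
Let $\mathcal G=\{i:\frac1m\sum_{j,r}Y_{j,r,i}(T)\le\theta\}$. By Markov's inequality for the square, $|\mathcal G^c|\le4\theta^2n/\tau^2$. Since $a_i(s)\le2\tau A(s)$,
$$
\frac1n\sum_{i\notin\mathcal G}a_i(s)\le\theta A(s),\qquad\frac1n\sum_{i\notin\mathcal G}a_i(s)^2\le A(s)^2.\tag{9}
$$

Otherwise $d\ge C_0n^2\iota$, and we take $\mathcal G=[n]$. If (8) holds up to time $t$, then $Y_{j,r,i}(t)\le CC_*n\sqrt{\iota/d}\le\theta^2$.

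In both cases (9) holds, and (8) up to time $t$ implies
$$
|Y_{j,r}(t)|_n\le\theta^2,\qquad\frac1m\sum_{j,r}Y_{j,r,i}(t)\le\theta\quad(i\in\mathcal G).\tag{10}
$$

*Step 2: active filters.* Claim (8) is trivial at time $0$. Assume it up to time $t-1$. Suppose that
$$i\in\mathcal G,\qquad\langle w_{y_i,r}(0),\xi_i\rangle\ge0,\qquad Y_{y_i,r,i}(t-1)\le c_*.\tag{11}$$
If $s<t$ and $\rho_{y_i,r,i}(s)=a_i(s)$, then (4) gives $\langle w_{y_i,r}(s),\xi_i\rangle\ge\nu(a_i(s)-c_*A(s))\ge0$. By (2) and induction on $s$, it follows that $\rho_{y_i,r,i}(s)=a_i(s)$ for all $s\le t$.

For $i\in\mathcal G$ and $s<t$, (5) and (10) give
$$z_i(s)\le S_{y_i}(s)+\nu a_i(s)+B+\theta\nu A(s).\tag{12}$$
If $\tau\le K$, then (3) and (12) give $z_i(s)\le C$. So $a_i(t)\asymp ht\asymp A(t)$, which is (8).

In the remaining case, Lemma C.1(d) applies. By (10), each $i\in\mathcal G$ satisfies (11) for at least $(p-\theta/c_*)m\ge pm/2$ indices $r$. Hence
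$$z_i(s)\ge S_{y_i}(s)+\tfrac p2\nu a_i(s)-B-\theta\nu A(s).\tag{13}$$

*Step 3: comparison within a class.* Let $i,l\in\mathcal G$ have label $j$, and let $1\le t'\le t$. Suppose $s<t'$ and $a_l(s)\ge\frac2p(a_i(t')+2\theta A(t'))$. Then (12) and (13) give $z_l(s)\ge z_i(s)-2B$, so $q_l(s)\le e^{2B}q_i(s)$. Therefore
$$a_l(t')\le\tfrac2p\big(a_i(t')+2\theta A(t')\big)+h+e^{2B}a_i(t')\le C\big(a_i(t')+\theta A(t')\big),$$
where we used $h\le(1+e^B)a_i(1)$. Each class has at least $n/4$ members in $\mathcal G$. Averaging over $l$ with (9), or over $i$, we obtain
$$
\Lambda_j(t')\le C(a_i(t')+\theta A(t')),\qquad a_l(t')\le C(\Lambda_j(t')+\theta A(t')).\tag{14}
$$

*Step 4: closing the induction.* For small $\theta$, (3), (12) and (14) give $z_i(s)\le C+C\kappa a_i(t)+L(t)/4$ for all $s<t$. Summing the resulting bound on $q_i(s)$ and applying Lemma C.3 gives $a_i(t)\ge c_*A(t)$.

In the other direction, (6), (13) and (14) give $z_i(s)\ge c\kappa a_i(s)-2B-L(t)$. Once $a_i(s)\ge2A(t)/c$, we therefore have $q_i(s)\le e^{2B-L(t)}$. Hence
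$$a_i(t)\le2A(t)/c+h+e^{2B}\frac{ht}{1+\kappa ht}\le C_*A(t).$$
This proves (8).

*Step 5: conclusions.* By (8) and (9), part 1 holds and $|a(T)|_n\le CA(T)$. Part 2 follows from $\|\Delta_{j,r}\|^2\le(1+\|H\|)\nu|\rho_{j,r}|_n^2$.

For part 3, start from the $n/5$ samples given by Lemma C.1(a). By (10), at most $(4\theta^2+\theta^4/c_*^2)n\le n/30$ of them violate (11) at $t=T$. The others have $\rho_{j,r,i}(T)=a_i(T)\ge c_*A(T)$. ∎

**Lemma D.2.** Suppose the stage is signal-dominated and all filters are freshly drawn. Put $V(t)^2=\frac1m\sum_{j,r}\|\Delta_{j,r}(t)\|^2$. Then $\Lambda_j(t)\asymp A(t)$ for both $j$ and all $t$, and $V(T)\le C\sqrt\nu A(T)$.

*Proof.* *Step 1: the size of $\Lambda_j$.* Here $\|\mu\|^2\ge\kappa/2$ and $\nu+\sigma^2\le\kappa/C_0$. By Lemma C.1(d) and (2), at least $pm$ filters of sign $j$ have $\gamma_{j,r}=\Lambda_j$. Thus $R^2\ge c\kappa\Lambda^2$. Lemma C.2 now gives
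$$\kappa\Lambda(t)\le C(1+L(t)),\qquad V(t)\le R(t)\le C(1+L(t))/\sqrt\kappa .$$
Together with $\Lambda(t)\le ht$, the first bound gives $\Lambda(t)\le CA(t)$.

By Lemma C.1(b), at time $t$,
$$\operatorname{avg}|g(\xi_i)|\le B+C\sqrt{\nu+\sigma^2}\,V(t)\le B+(1+L(t))/24 .$$
At most $n/6$ samples exceed six times this bound. So by (3), at least $n/6$ samples of class $j$ have $z_i(t)\le C+\kappa\Lambda_j(t)+L(t)/4$. Therefore
$$\partial\Lambda_j(t)\ge ch\exp(-\kappa\Lambda_j(t)-L(t)/4).\tag{15}$$
Summing over time and applying Lemma C.3 gives $\Lambda_j(t)\ge cA(t)$.

*Step 2: the signal margins.* Put $e_j(t)=S_j(t)-\|\mu\|^2\Lambda_j(t)$. While $\kappa ht\le1$, (2) and (15) show that each $\psi_{j,r}$ grows by at least $ch\kappa$ per step. So all $\psi_{j,r}$ are positive by a time $t_0$ with $\kappa ht_0\le C(b+h\kappa)\le1$.

Up to time $t_0$ we have $|e_j|\le C(b+h\kappa)$, and afterwards $e_j$ is constant. By (1) and Lemma C.1(e), at all times
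$$|e_j|+b+h\kappa\le C\nu/\kappa.\tag{16}$$

*Step 3: an energy inequality.* Define
$$D=\Lambda_+-\Lambda_-,\qquad U^2=V^2+\tfrac12\|\mu\|^2D^2,\qquad \tilde z_i=y_i\big(g(\xi_i)+\tfrac12\|\mu\|^2D\big).$$
Expanding $V^2$ as in Lemma C.2 and using (7), we get
$$\partial(V^2)\le2h\operatorname{avg}q_iy_ig(\xi_i)+ChP(b+h\kappa).$$
Since $\partial D=h\operatorname{avg}q_iy_i$, it follows from (16) that
$$\partial(U^2)\le2h\operatorname{avg}q_i\tilde z_i+ChP\nu/\kappa .$$

Now $z_i=\frac12\|\mu\|^2\Lambda+\tilde z_i+e_{y_i}$. So $q_i$ is a decreasing function of $\tilde z_i+e_{y_i}$, and it is the same function for every $i$. For oppositely ordered sequences, the average of the product is at most the product of the averages (Chebyshev's sum inequality). With (16), this gives
$$\operatorname{avg}q_i\tilde z_i\le P\,(\operatorname{avg}\tilde z_i+C\nu/\kappa).$$

Lemma C.1(c) gives $\operatorname{avg}y_ig(\xi_i)\le2b+C\sqrt\nu V$. Lemma C.1(a) and $\|\mu\|^2\iota\le\sigma^2d$ give $\|\mu\||\operatorname{avg}y_i|\le C\sqrt\nu$. Hence $\operatorname{avg}\tilde z_i\le2b+C\sqrt\nu U$. Since $hP=\partial\Lambda$, we conclude that
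$$\partial(U^2)\le C(\sqrt\nu U+\nu/\kappa)\,\partial\Lambda.$$

Let $U_*=\max_{t\le T}U(t)$. Sum over time, using $U(0)=0$, $\Lambda(T)\le CA(T)$ and $1/\kappa\le2A(T)$. We obtain $U_*^2\le C\sqrt\nu A(T)U_*+C\nu A(T)^2$, so $U_*\le C\sqrt\nu A(T)$. ∎

### D.2 Signal Learning and Noise Memorization

**Lemma D.3.** Under the hypotheses of Lemma D.1 or Lemma D.2, $\gamma_{j,r}(T)\asymp A(T)$ for all $j,r$, and
$$\frac1T\sum_{t<T}\mathcal L(W(t))\le CL(T)^2/\tau.$$
Under the hypotheses of Lemma D.1, every $I\subset[m]$ also satisfies
$$\Big\|\frac1m\sum_j\sum_{r\in I}j\Delta_{j,r}(T)\Big\|\ge c\,\frac{|I|}m\sqrt\nu A(T).\tag{17}$$

*Proof.* Clearly $\gamma_{j,r}(T)\le\Lambda(T)\le CA(T)$. Let $t_0$ be the first time with $\psi_{j,r}>0$, or $T$ if there is no such time before $T$. By (2) and $\Lambda_{-j}(t_0)\ge c\Lambda_j(t_0)$,
$$\gamma_{j,r}(T)\ge\Lambda_{-j}(t_0)+\Lambda_j(T)-\Lambda_j(t_0)\ge c\Lambda_j(T).$$
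The loss bound follows from Lemma C.2 after dividing by $hT=\tau/\kappa$.

The vector in (17) equals $\operatorname{avg}y_i\bar\rho_i\xi_i$, where $\bar\rho_i=\frac1m\sum_j\sum_{r\in I}\rho_{j,r,i}\ge0$. Its squared norm is at least $\frac\nu2|\bar\rho|_n^2\ge\frac\nu2(\operatorname{avg}\bar\rho_i)^2$. Now apply Lemma D.1(3). ∎

Superscripts $(1)$ and $(2)$ will denote values at the end of the two stages. Put
$$\beta_1=\frac1m\sum_j\sum_{r\le\alpha m}j\Delta^{(1)}_{j,r},\qquad\mathcal V=\mathrm{span}(u,v_1,v_2).$$

**Lemma D.4.** Outside a further event of probability $\delta/4$,
$$\frac1m\sum_j\sum_{r\le\alpha m}\|\Delta^{(1)}_{j,r}\|\le C\alpha\sqrt{\nu_1}A_1,\tag{18}$$
and each of the vectors $\Delta_{j,r}^{(1)}$ and $\beta_1$ has a projection on $\mathcal V$ of length at most $C\sqrt{\iota/d}$ times its norm.

*Proof.* In the high-dimensional case, (18) follows from Lemma D.1(2).

In the signal-dominated case, the numbers $\|\Delta_{+,r}^{(1)}\|+\|\Delta_{-,r}^{(1)}\|$, $r\in[m]$, are exchangeable. Given their multiset, the first $\alpha m$ form a uniform sample without replacement. The sample mean has expectation at most $\sqrt2V$ and variance at most $2V^2/(\alpha m)$. It therefore exceeds $2\sqrt2V$ with probability at most $1/(\alpha m)\le\delta/C_0$. Lemma D.2 now gives (18).

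For the last claim, rotate the initial filters and the source noise by an orthogonal map that fixes $\mathrm{span}(u,v_1)$ pointwise. This preserves their joint law and rotates every $\Delta^{(1)}_{j,r}$ by the same map. So each listed vector, when nonzero, has a uniform direction in the range of $\Pi_1$. Since $\dim\mathcal V\le3$, the tail bound for a coordinate on the sphere and a union bound finish the proof. ∎

## E The Second System

### E.1 Coefficient Scale Analysis

Stage 2 starts from
$$w_{j,r}(0)=w^{\rm init}_{j,r}+\mathbf 1\{r\le\alpha m\}\big(j\gamma^{(1)}_{j,r}\mu_1+\Delta_{j,r}^{(1)}\big),$$
where $w_{j,r}^{\rm init}$ is the Gaussian vector originally drawn for that filter. Put $\beta_0=\frac1m\sum_{j,r}j\Pi_2w_{j,r}(0)$. This vector is independent of the target data. Outside an event of probability $\delta/4$,
$$
\|w^{\rm init}_{j,r}\|\le2\sigma_0\sqrt d,\quad|\langle w_{j,r}^{\rm init},\mu_2\rangle|\le C\sigma_0\|\mu_2\|\sqrt\iota,\quad\sum_{i\le N_2}\langle\beta_0,\xi_i\rangle^2\le2N_2\sigma_2^2\|\beta_0\|^2.\tag{19}
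$$
The events of Lemma C.1 for both stages, Lemma D.4 and (19) hold together with probability at least $1-\delta$. None of them depends on $T_2$.

Item 1 of Condition 4.1 gives $\|\mu_2\|\sqrt{\iota/d}\le\sigma_2/\sqrt{C_0}$. By Lemmas C.1(a), D.3 and D.4, the value of $B$ in stage 2 satisfies
$$B\le C\big[\alpha A_1\lambda+\sigma_2\sqrt\iota\,(\sigma_0\sqrt d+\alpha A_1\sqrt{\kappa_1})\big]\le C.$$
The last step uses (1) and item 4. By items 2 and 5, Lemmas D.1 and D.3 therefore apply to stage 2.

### E.2 Test Error Analysis

*Proof of Theorem 4.2.* Part 1 is contained in Lemma D.3. Write $\mathcal E=\mathcal S^2/(\sigma_2^2\mathcal M^2)$, where
$$\mathcal S=\alpha A_1\lambda+A_2\|\mu_2\|^2,\qquad\mathcal M^2=\alpha^2A_1^2(\nu_1+\|\Pi_2\mu_1\|^2)+A_2^2\nu_2 .$$

At time $T_2$,
$$\psi_{j,r}=\mathbf 1\{r\le\alpha m\}\gamma_{j,r}^{(1)}\lambda+\gamma^{(2)}_{j,r}\|\mu_2\|^2+\epsilon_{j,r},$$
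where $\epsilon_{j,r}$ is the contribution of $w^{\rm init}_{j,r}$ and of the inherited $\Delta^{(1)}_{j,r}$. By (1), (19) and Lemma D.4,
$$\frac1m\sum_{j,r}|\epsilon_{j,r}|\le C\|\mu_2\|\sqrt{\iota/d}\;\mathcal M\le C\sigma_2\mathcal M/\sqrt{C_0}.$$
The other two terms in $\psi_{j,r}$ are nonnegative. Lemma D.3 therefore gives
$$c\mathcal S-C\sigma_2\mathcal M/\sqrt{C_0}\le S_j\le C\mathcal S+C\sigma_2\mathcal M/\sqrt{C_0}.\tag{20}$$

*Upper bound.* By (1), (18), (19) and Lemmas D.1 and D.3, we have $M\le C\mathcal M$. Lemma C.4 and (20) give
$$\mathrm{Err}\le\exp\big[-\tfrac12(c\sqrt{\mathcal E}-C)_+^2\big]\le2e^{-C_2\mathcal E}.$$

*Lower bound.* We show that $\|\Pi_2\beta\|\ge c\mathcal M$. We have $\Pi_2\beta=\beta_0+\beta_2$, where $\beta_2=\frac1m\sum_{j,r}j\Delta^{(2)}_{j,r}$ lies in the span of the target noise vectors.

The Gram matrix of these vectors has smallest eigenvalue at least $\sigma_2^2d/2$. By (19), the projection of $\beta_0$ on their span has norm at most $2\sqrt{N_2/d}\,\|\beta_0\|\le\|\beta_0\|/2$. Using (17), we obtain
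$$\|\Pi_2\beta\|^2\ge\tfrac12\big(\|\beta_0\|^2+\|\beta_2\|^2\big)\ge\tfrac12\|\beta_0\|^2+c\nu_2A_2^2.\tag{21}$$

By (1) and (19), $\beta_0$ lies within distance $4\sqrt{\nu_2}A_2$ of $\Pi_2(\bar\gamma\mu_1+\beta_1)$, where
$$\bar\gamma=\frac1m\sum_j\sum_{r\le\alpha m}\gamma^{(1)}_{j,r}\asymp\alpha A_1.$$
The vector $\Pi_2\mu_1$ lies in $\mathcal V$, and $\Pi_2$ is the identity on $\mathcal V^\perp$. By Lemma D.4, the projection of $\beta_1$ on $\mathcal V$ has norm at most $\|\beta_1\|/4$. Hence
$$\|\Pi_2(\bar\gamma\mu_1+\beta_1)\|\ge\tfrac12\big(\bar\gamma^2\|\Pi_2\mu_1\|^2+\|\beta_1\|^2\big)^{1/2}.$$
Combining this with (21) gives
$$\|\Pi_2\beta\|^2\gtrsim\alpha^2A_1^2\|\Pi_2\mu_1\|^2+\|\beta_1\|^2+\nu_2A_2^2 .$$

If stage 1 is high-dimensional, (17) gives $\|\beta_1\|\ge c\alpha\sqrt{\nu_1}A_1$. If $\|\Pi_2\mu_1\|^2\ge\nu_1$, the first term already dominates $\alpha^2A_1^2\nu_1$. In both cases $\|\Pi_2\beta\|\ge c\mathcal M$.

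For large $C_0$, Lemma C.4 and (20) now give $\mathrm{Err}\ge\frac12\Phi(-C_3\sqrt{\mathcal E}-0.01)$. The remaining claims follow from the Gaussian tail estimate and $\Phi(-0.04)>0.48$. ∎

*Proof of Corollary 4.3.* Delete all stage 1 terms from the preceding proof. In the signal-dominated case, use Lemma D.2 in place of Lemma D.1 to bound $M$. ∎

*Proof of Proposition 4.4.* Substitution gives
$$\mathcal E=\frac{(\sqrt{\mathcal E_0}+\chi\sqrt{\mathcal E_1})^2}{1+\chi^2}\asymp\mathcal E_0\min\{1,\chi^{-2}\}+\mathcal E_1\min\{1,\chi^2\}.$$
Parts 1 and 2 follow from $C_2\mathcal E-\log2\le\log(1/\mathrm{Err})\le C_4\mathcal E+\log5$ and the same bounds for $\mathrm{Err}_0$. Cauchy–Schwarz gives $\mathcal E\le\mathcal E_0+\mathcal E_1$, which implies part 3. Part 4 follows from $\sqrt{\mathcal E}\le\sqrt{\mathcal E_0}+\alpha A_1\lambda/(\sigma_2A_2\sqrt{\nu_2})$. ∎

## F Full Transfer

*Proof of Theorem 4.5.* Here $\nu_1=N^4$, $\nu_2=N^6$ and $\kappa_k\le2\nu_k$. For large $N$, items 1–4 of Condition 4.1 hold and $d\ge C_0N_k^2\iota$. Also $\mathcal E\le\mathcal E_0+\mathcal E_1\le2N^{-2}$. Part 1 therefore follows from Theorem 4.2.

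Now let $\alpha=1$. We work on the events of Lemmas C.1 and D.4 and the first bound in (19), whose failure probability tends to zero. Put $\omega=\sqrt{\nu_1}A_1$, so that $cN^{-2}\le\omega\le CN^{-7/4}$.

*Step 1: some target noise patches activate no filter of their class.* Let $\bar\xi_j=N_1^{-1}\sum_{i:y_i=j}\xi_i$, computed on the source sample. Then $\|\bar\xi_j\|\le\sqrt{2\nu_1}$. By (4) and Lemma D.1,
$$\langle\Delta^{(1)}_{j,r},\bar\xi_j\rangle\ge\nu_1(c-C\|H\|)A_1\ge c'\nu_1A_1 .$$
Both $w_{j,r}(0)$ and $\Pi_2w_{j,r}(0)$ differ from $\Delta_{j,r}^{(1)}$ by $o(\omega)$. Indeed, $\sigma_0\sqrt d\le N^{-3}$ and $A_1\|\mu_1\|=\omega N^{-3/2}$, and Lemma D.4 controls the effect of $\Pi_2$. So the unit vector $\hat\xi_j=\bar\xi_j/\|\bar\xi_j\|$ satisfies, for every $r$,
$$\langle\Pi_2w_{j,r}(0),\hat\xi_j\rangle\ge c\omega,\qquad\|w_{j,r}(0)\|\le C\omega .$$

Call a target sample *silent* if $\langle w_{y_i,r}(0),\xi_i\rangle\le-\omega$ for all $r$. Write $\xi_i=\Pi_2\zeta$ with $\zeta$ standard Gaussian. Then
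$$\langle w_{j,r}(0),\xi_i\rangle=\langle\Pi_2w_{j,r}(0),\hat\xi_j\rangle\langle\hat\xi_j,\zeta\rangle+Z_r.$$
The $Z_r$ are centered Gaussians with standard deviation at most $C\omega$, jointly independent of $\langle\hat\xi_j,\zeta\rangle$. With probability at least $1/2$, $\max_rZ_r\le C\omega\sqrt{\log m}$. For any constant $C'$, the event $\langle\hat\xi_j,\zeta\rangle\le-C'\sqrt{\log m}$ has probability at least $m^{-C''}$.

So a sample is silent with label $j$ with probability at least $2p_0$, where $p_0=m^{-C}$. By Hoeffding's inequality, each class contains at least $p_0N$ silent samples, with probability $1-o(1)$.

*Step 2: these filters never activate on silent samples.* From here on, all quantities refer to stage 2. Define $b$ as in Lemma C.1(e). Then $b\le C\omega\sqrt N\le CN^{-5/4}$, and $B\le1$.

Let $\rho_*=\max_{j,r,i}\rho_{j,r,i}(T_2)$ and $L=L(T_2)$, so that $1\le L\le2N^{1/4}$. Lemma C.1(b) gives $|X_{j,r,i}(t)|\le\vartheta\rho_*$ for $t\le T_2$, where $\vartheta=C\sqrt\iota N^{-5/2}$.

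By (3) and (5), for every $r$,
$$z_i\ge\nu\rho_{y_i,r,i}/m-2-2\nu\vartheta\rho_* .$$
Once $\nu\rho_{y_i,r,i}$ reaches $m(L+2+2\nu\vartheta\rho_*)$, we have $q_i\le e^{-L}$. It can then increase by at most $\nu hT_2e^{-L}\le1$ in total. By (4), $\rho_{-y_i,r,i}$ increases only while $\nu\rho_{-y_i,r,i}\le b+\nu\vartheta\rho_*$. Since $\nu h\le1$, these bounds give
$$\nu\rho_*\le m(L+2+2\nu\vartheta\rho_*)+2 .$$
Because $m\vartheta\to0$, we get $\nu\rho_*\le CmL$. Hence $\nu|X_{j,r,i}|\le Cm\sqrt\iota N^{-9/4}=o(\omega)$.

By (2), (4) and induction on $t\le T_2$, a silent sample has $\rho_{y_i,r,i}(t)=0$ and $\langle w_{y_i,r}(t),\xi_i\rangle<0$ for all $r$. Its margin is therefore at most $S_{y_i}(t)$. It follows that
$$\partial\Lambda_j(t)\ge hp_0/4\quad\text{whenever }S_j(t)\le1.\tag{22}$$

*Step 3: silent samples force signal learning.* Let $t_0=\lfloor1/(2Nh)\rfloor$, and note that $h\le N^{-6}$. For $t\le t_0$ we have $S_\pm(t)\le b+Nht\le1$. By (2) and (22), every filter satisfies $\psi_{j,r}(t_0)\ge-b+p_0/10>0$.

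From time $t_0$ on, $S_j\ge0$ and $\partial S_j=N\partial\Lambda_j$. By (22), $S_j(t)\ge1$ as soon as
$$ht\ge\frac1{2N}+\frac4{Np_0}+h.$$
The right side is less than $1\le hT_2$ for large $N$. Thus $\min_jS_j(T_2)\ge1$.

Finally, $M\le C\omega+C\sqrt\nu\rho_*\le C\omega+CmLN^{-3}\le CN^{-7/4}$. Lemma C.4 gives $\mathrm{Err}\le\exp(-cN^{7/2})\le\exp(-N^3)$. ∎
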